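\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb P}
\newcommand{\ep}{\mathbb E}
\newcommand{\ee}{\mathrm e}
\newcommand{\KK}{\mathcal K}
\newcommand{\II}{\mathcal I}
\newcommand{\GG}{\mathcal G}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Psuc}{\pr(\mathrm{suc})}
\DeclareMathOperator{\PD}{PD}

\title{Tropical group testing to within a constant\\ number of tests per defective}
\author{Claude}
\date{Autonomous unpublished manuscript}

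\begin{document}
\maketitle

\begin{abstract}
In tropical group testing, each of $K$ defective items among $N$ has a level, and a test reports the lowest level in its pool. Paligadu, Johnson and Aldridge gave first-order bounds for Bernoulli designs with a fixed number of levels. We determine the optimal number of tests, over all non-adaptive designs and decoders, up to an additive $O(K)$. The result holds for any number of levels, of any sizes, whenever $K=N^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha$ not an integer. It contains a term of order $K\ln\ln K$ that depends on $\lfloor1/\alpha\rfloor$, and it shows that the second-order saving from $d$ equal levels saturates at $d\approx\ln K$. If $\alpha>0.41$, or if no level holds more than a small fraction of the defectives, we also find the limit of the optimal error probability. For $\alpha>1/2$ the tropical DD algorithm attains this limit.
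\end{abstract}

\section{Introduction}

\subsection{Group testing and tropical group testing}

In group testing one looks for $K$ defective items among $N$ by testing pools of items. A classical test says only whether its pool contains a defective; see \cite{survey} for a survey. In the tropical model of Wang, Gabrys and Vardy \cite{wang}, each defective has a level in $\{1,\dots,d\}$, standing for its cycle threshold in a PCR test, and a test returns the lowest level present. We study the version considered by Paligadu, Johnson and Aldridge \cite{PJA}. All pools are chosen in advance, no sample is delayed, and all levels must be recovered with a given probability.

\subsection{Earlier bounds}

The main theorem of \cite{PJA} (Theorem 6.1 there) concerns the tropical DD algorithm on a Bernoulli design. For a fixed number of levels in fixed proportions, and with the best design parameter, it says that
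\begin{equation}\label{eq:old}
T\ge(1+\delta)\,\ee K\max\{\ln K,\ \ln(N/K)\}
\end{equation}
tests suffice. The accompanying converse results concern Bernoulli designs and match only the first term of the maximum. Remark 6.2 of \cite{PJA} notes that $d$ equal levels replace $\ln K$ by $\ln(K/d)$ in the bound. This gain is smaller than the slack $\delta$, so first-order results cannot decide whether it is real.

For classical testing, the first-order optimum is $K\max\{\ln K/\ln^22,\ \log_2(N/K)\}$. Achievability with near-constant column weights is due to Johnson, Aldridge and Scarlett \cite{JAS} in the dense case and to Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CO1} in general. The latter authors proved the converse for all designs in \cite{CO2}, and Bay, Price and Scarlett \cite{BPS} extended it to denser regimes.

We use several ideas from this literature. The bound on masking probabilities by the Harris--FKG inequality comes from M\'ezard and Toninelli \cite{MT} and Aldridge \cite{Ald}. From \cite{CO2} we take the pruning of a design, the passage to a smaller population, and the selection of distant items. Treating competing solutions according to their overlap with the truth follows \cite{CO1}. The Stein--Chen method was applied to group testing by Yu, Daly and Johnson \cite{YDJ}.

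\subsection{Our contributions}

Let $K=N^{\alpha+o(1)}$ with $1/\alpha$ not an integer, and put $m=\lfloor1/\alpha\rfloor-1$. Theorem \ref{thm:main} identifies the optimal number of tests, up to $O(K)$, with the value of an explicit optimisation over pool sizes. The number of levels may be anything from $1$ to $K$. For $d$ equal levels the answer is
\begin{equation}\label{eq:headline}
K\min_{0<\nu\le1}\max\left\{\frac{\ln K-\ln\min\{d,\ln K\}+m\ln\ln K}{-\nu\ln(1-\ee^{-\nu})},\ \frac{\ln(N/K)}{d\,\ee^{-\nu(1-1/d)}\,h(\ee^{-\nu/d})}\right\}+O(K),
\end{equation}
where $h$ is the binary entropy in nats. The integer $m$ appears because every defective has to be the sole cause of at least $m+1$ test outcomes.

Theorem \ref{thm:window} sharpens the error to $o(K)$ for a large range of parameters. There the dependence on the error probability is of order $K$, so no formula that ignores the error probability can improve on $O(K)$. Theorem \ref{thm:DD} improves \eqref{eq:old} for tropical DD itself, replacing $\ee$ by $1/\ln^22\approx2.08$ for every $\alpha$. For $\alpha>1/2$, no design and decoder have a better limiting error probability than this.

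The hardest step is the converse, where we must exclude designs in which masked defectives occur in clusters. We do this with a stability statement for Harris's inequality.

Section \ref{sec:notation} sets up the model and states the results, and Section \ref{sec:algo} describes the designs and decoders. Sections \ref{sec:ach} and \ref{sec:conv} prove achievability and the converse. Technical lemmas are proved in the appendices.

\section{Notation and tropical model}\label{sec:notation}

Item $i$ has level $U_i\in\{1,\dots,d,\infty\}$, where $\infty$ means non-defective. The set $\KK_r$ of items at level $r\le d$ has a prescribed size $K_r\ge1$, and $\boldsymbol U$ is uniform subject to these sizes. Write
\[
K=\sum_{r=1}^dK_r,\qquad\theta_r=\frac{K_r}K,\qquad\Theta_r=\theta_1+\dots+\theta_r,\qquad L=\ln K,\qquad\omega=\frac{(\ln L)^2}{L}.
\]
We let $N\to\infty$ with $K=N^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1)$. Both $d$ and the profile $(K_1,\dots,K_d)$ may depend on $N$ in any way. Put $\Theta_0=0$ and $\Theta(u)=\Theta_r$ for $u\in(\Theta_{r-1},\Theta_r]$, so that $\Theta(u)\ge u$. We write whp for `with probability tending to $1$'.

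A test $t$ is a set of items, and its outcome is $Y_t=\min_{i\in t}U_i$. Let $\Topt(\epsilon)$ be the least number of non-adaptive tests from which some decoder, knowing the profile, recovers $\boldsymbol U$ with probability at least $1-\epsilon$. As in \cite{PJA}, let $\mu_i=\max_{t\ni i}Y_t\le U_i$ and $\PD(r)=\{i:\mu_i=r\}$.

\begin{definition}
A test is \emph{private} for a defective $i$ if it contains $i$ and no other item of level at most $U_i$. Let $W_i$ be the number of such tests. Given an integer $0\le m\le1/\alpha$, we call $i$ \emph{hidden} if $W_i\le m$.
\end{definition}

A test with $\nu N/K$ items is said to have density $\nu$. Define
\[
g(x)=-\ln(1-\ee^{-x}),\qquad\varphi(x)=xg(x),\qquad\eta_r(x)=\theta_r^{-1}\ee^{-x\Theta_{r-1}}h(\ee^{-x\theta_r}),
\]
with $\varphi(0)=0$.

\begin{definition}
For a list $(\nu_1,\dots,\nu_T)$ of non-negative densities, put
\[
a(s)=\frac1{sK}\sum_t\varphi(s\nu_t),\qquad\Lambda=\sum_rK_r\ee^{-a(\Theta_r)},\qquad I_r=\frac1K\sum_t\eta_r(\nu_t).
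\]
The list is \emph{feasible} if
\begin{equation}\label{eq:feasible}
L^m\Lambda\le1\qquad\text{and}\qquad I_r\ge\ln(N/K)\quad\text{for }1\le r\le d.
\end{equation}
Let $T_m^\star$ be the least length of a feasible list.
\end{definition}

Informally, $L^m\Lambda$ is the order of the expected number of hidden defectives, and $I_r$ is the information received per defective of level $r$. The two constraints need not favour the same density.

\begin{theorem}\label{thm:main}
Let $m=\lfloor1/\alpha\rfloor-1$ and $\epsilon\in(0,1)$. If $1/\alpha$ is not an integer, then
\[
\Topt(\epsilon)=T_m^\star+O(K),
\]
with a constant depending only on $\alpha$ and $\epsilon$. If $1/\alpha$ is an integer, the same holds with error $O(K\ln\ln K)$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
If $1/\alpha$ is not an integer and $K_r=K/d$ for all $r$, then $\Topt(\epsilon)$ is given by \eqref{eq:headline}.
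\end{corollary}

For the sharper result, define
\[
\Keff=\sum_r\theta_rK^{\Theta_r},\qquad T^\circ_m(c)=\frac K{\ln^22}\big(\ln\Keff+m\ln\log_2K-\ln m!+c\big).
\]
Since $\Keff=\int_0^1K^{\Theta(u)}\,du$, we have $(K-1)/L\le\Keff\le K$.

\begin{theorem}\label{thm:window}
Suppose that $1/\alpha$ is not an integer, that $m=\lfloor1/\alpha\rfloor-1$, and that
\begin{equation}\label{eq:cond}
\liminf_{N\to\infty}\ \min_r\eta_r(\ln2)>(1/\alpha-1)\ln^22 .
\end{equation}
For fixed $c\in\mathbb R$, the optimal success probability with $T^\circ_m(c)+o(K)$ tests tends to $\exp(-\ee^{-c})$. Equivalently, $\Topt(\epsilon)=T_m^\circ\big(-\ln\ln\frac1{1-\epsilon}\big)+o(K)$.
\end{theorem}

\begin{remark}
By Lemma \ref{lem:fun}(b) below, \eqref{eq:cond} holds for every profile if $\alpha>\ln2/(1+\ln2)\approx0.409$, and for any given $\alpha$ if $\max_r\theta_r$ is small enough. For equal levels it holds for $\alpha\ge0.31$ when $d=5$ and for $\alpha\ge0.24$ when $d=20$. Equal levels give $\Keff=(K-1)/(d(1-K^{-1/d}))$. So for $\alpha>1/2$ the saving over classical testing is $K\ln\big(d(1-K^{-1/d})\big)/\ln^22+o(K)$ tests.
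\end{remark}

The next three lemmas, and Corollary \ref{cor:uniform}, are proved in Appendix \ref{app:lists}.

\begin{lemma}\label{lem:fun}
\begin{enumerate}
\item[(a)] $\varphi$ increases up to $\varphi(\ln2)=\ln^22$ and then decreases to $0$. It is concave on $[0,1]$.
\item[(b)] $\eta_r(x)=x\ee^{-x\Theta_r}\chi(x\theta_r)$, where $\chi(x)=\ee^xh(\ee^{-x})/x$. We have $\chi'<0$, $\chi\ge1+g$ and $\chi(\ln2)=2$, and $x\chi(x)$ is increasing. In particular $\eta_r(\ln2)\ge\ln2$.
\item[(c)] $\eta_d$ is concave on $[0,1]$ and decreasing on $[1,\infty)$.
\end{enumerate}
\end{lemma}

Taking every density equal to $\ln2$ shows that $T_m^\star\le3KL/\alpha$ for large $N$. Call a list \emph{short} if its length is at most $4KL/\alpha$. The function $a$ is non-increasing, so the levels with $\Theta_r>1/2$ always supply at least half of $\Lambda$.

\begin{lemma}\label{lem:list}
A short list satisfies the following, with constants depending only on $\alpha$.
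\begin{enumerate}
\item[(a)] $|a'(s)|=O(L)$ on $[1/2,1]$, and $K\ee^{-a(1)}=O(L\Lambda)$.
\item[(b)] If $a(1)\ge L/2$, then $|a'(s)|=\Omega(L)$ on $[1/2,1]$, and $K\ee^{-a(1-\omega)}=o(\Lambda)$. Also $I_r\ge\ln(N/K)$ whenever $\theta_r<\theta_*$, for some $\theta_*=\theta_*(\alpha)>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:repair}
There is $\bar\nu=\bar\nu(\alpha)\ge2$ with the following property. Call a density \emph{moderate} if it lies in $[1/\bar\nu,\bar\nu]$. Suppose a list has length $T\le T_m^\star$, and $T'$ of its entries are not moderate. Suppose also that $L^m\Lambda\le\ee^x$, and that $I_r\ge\ln(N/K)-x$ whenever $\theta_r\ge\theta_*$, where $0\le x=o(L)$. Then some feasible list of moderate densities has length at most $T-T'/2+3K(x+1)+2$.
\end{lemma}

Finally, if $\tau=L+O(\ln L)$, then $\tau/s=\tau+(1-s)L+o(1)$ for $s\in[1-\omega,1]$. Since $K^{1-\omega}=o(\Keff)$, it follows that
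\begin{equation}\label{eq:Keff}
\sum_{r:\,\Theta_r\ge1-\omega}K_r\ee^{-\tau/\Theta_r}=(1+o(1))\Keff\,\ee^{-\tau}.
\end{equation}

\section{Description of designs and algorithms}\label{sec:algo}

A \emph{block design} has $\Delta$ blocks of tests, of sizes $Q_1,\dots,Q_\Delta$. Each item joins one uniformly random test in each block, all choices being independent. Its list consists of $Q_b$ copies of $\nu_b=K/Q_b$ for each block $b$, so $a(s)=\sum_bg(s\nu_b)$. The \emph{even design} with $T$ tests has $\Delta=\lceil T\ln2/K\rceil$ blocks of size $\lfloor T/\Delta\rfloor$.

We use three decoders. Each declares non-defective any item to which it gives no level.

\paragraph{Tropical DD \cite{PJA}.} Whenever a test of finite outcome $r$ contains exactly one item of $\PD(r)$, give that item level $r$. No finite level assigned in this way is wrong \cite[Lemma 3.7]{PJA}.

\paragraph{Two-pass decoder.} This has parameters $m$ and $w_0$. First give level $\mu_i$ to each item with $\mu_i<\infty$ that lies in at least $w_0$ tests of outcome $\mu_i$. Call a test \emph{unexplained} if this estimate does not reproduce its outcome. Then give level $\mu_i$ to each item with $\mu_i<\infty$ that lies in more than $m$ unexplained tests. The second pass resembles the clean-up stage in \cite{CO2}.

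\paragraph{Tropical SSS.} For each $r\le d$, find a smallest subset of $\PD(r)$ that meets every test of outcome $r$, and give its items level $r$. This is the SSS decoder of \cite{ABJ}, applied one level at a time.

\medskip
The first two decoders take $O(N\Delta)$ operations. We claim no efficient implementation of the third.

\section{Analysis of the algorithms: achievability}\label{sec:ach}

\begin{theorem}\label{thm:ach}
Suppose $(m+2)\alpha>1$.
\begin{enumerate}
\item[(a)] For each $\epsilon>0$, tropical SSS has error probability at most $\epsilon$ on some block design with $T_m^\star+O(K)$ tests.
\item[(b)] On the even design with $T_m^\circ(c)+o(K)$ tests, $\Psuc\ge\exp(-\ee^{-c})-o(1)$ for tropical SSS if \eqref{eq:cond} holds. The same bound holds for the two-pass decoder, with a suitable $w_0$, if $\max_r\theta_r$ is at most a positive constant depending only on $\alpha$.
\end{enumerate}
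\end{theorem}

\begin{theorem}\label{thm:DD}
For every $\alpha$ and every profile, tropical DD has $\Psuc\ge\exp(-\ee^{-c})-o(1)$ on the even design with
\[
T=\left\lceil\frac K{\ln^22}\max\Big\{\ln\Keff+c,\ \ln\frac NK+3\ln\ln K\Big\}\right\rceil .
\]
\end{theorem}

\subsection{Proof outline}

We first find the probability that no defective is hidden. We then show that each decoder is \emph{reliable}, meaning that the probability that it fails while no defective is hidden is $o(1)$.

Until Subsection \ref{sec:complete}, fix a block design whose list is short and whose densities lie in $[1/(2\bar\nu),2\bar\nu]$. Put
\[
\beta=\sum_b\frac1{\ee^{\nu_b}-1},\qquad\lambda=\frac{\beta^m}{m!}\Lambda,
\]
and assume that $\lambda=O(1)$. Lemma \ref{lem:list}(a) gives $K\ee^{-a(1)}=O(L)$. Hence $\Delta$ and $\beta$ have order exactly $L$, with constants depending only on $\alpha$.

\subsection{Finding defectives}

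\begin{lemma}\label{lem:W}
\begin{enumerate}
\item[(a)] For some $C=C(\alpha)$ and all $w\le\Delta$, the expected number of defectives with $W_i\le w$ is at most $O(L)\binom\Delta wC^w$.
\item[(b)] The probability that no defective is hidden is $\ee^{-\lambda}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $i\in\KK_r$ and put $s=\Theta_r$. Independently over blocks, the test of $i$ in block $b$ is private with probability $(1-1/Q_b)^{sK-1}=\ee^{-s\nu_b}(1+O(1/K))$. This is smallest at $s=1$. If $W_i\le w$, then some $\Delta-w$ blocks give no private test. A union bound over these sets of blocks proves (a).

For $s\ge1-\omega$, summing over the possible sets of private tests gives
\[
\pr(W_i\le m)=(1+o(1))\,\ee^{-a(s)}\beta^m/m!.
\]
By monotonicity in $s$ and Lemma \ref{lem:list}(b), the levels with $\Theta_r<1-\omega$ contain $o(1)$ hidden defectives in expectation, and the other levels contain $\lambda+o(1)$.

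Fix a bounded number of defectives from these other levels, and a block $b$. They choose distinct tests with probability $1-O(1/K)$. Given this, the tests of a subset $S$ of them are all private with probability $\prod_j(1-n_j/Q_b)$, where $j$ runs over the remaining defectives and $n_j=|\{i\in S:U_i\ge U_j\}|$. This is within $O(1/K)$ of the product of the individual probabilities. By inclusion--exclusion the same holds for every pattern of private and non-private tests, and these probabilities are bounded away from $0$. Over all blocks, the joint law is therefore within a factor $1+O(\Delta/K)$ of the product law. Each defective is hidden with probability $o(1)$, so the $k$th factorial moment of the number hidden is $\lambda^k+o(1)$. The method of moments gives (b).
\end{proof}

When $(m+2)\alpha>1$, fix $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gamma}
1+(1-\gamma)(m+1)>1/\alpha .
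\end{equation}
Put $w_0=\lceil\epsilon_0L\rceil$, and call a defective \emph{faint} if $W_i<w_0$. We have $\binom\Delta{w_0}C^{w_0}=K^{O(\epsilon_0\ln(1/\epsilon_0))}$. So we can fix $\epsilon_0=\epsilon_0(\alpha)>0$ such that whp at most $K^\gamma$ defectives are faint.

\subsection{Intruding non-defectives}

By McDiarmid's inequality \cite{McD}, whp for all $b$ and all $0\le r\le d$,
\begin{equation}\label{eq:counts}
|\{t\text{ in block }b:Y_t>r\}|=Q_b\ee^{-\nu_b\Theta_r}+O(K^{2/3}).
\end{equation}
Condition on choices of the defectives that satisfy \eqref{eq:counts}. An \emph{intruder} is a non-defective with $\mu_i<\infty$. Each non-defective is independently an intruder with probability $(1+o(1))\ee^{-a(1)}=O(L/K)$. Given the set of intruders, their choices are independent and uniform over the $\Omega(K)$ positive tests of each block. Note also that if no defective is hidden, then $\mu_i=U_i$ for every defective.

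\begin{lemma}\label{lem:DD}
If $m=0$ and $a(1)\ge\ln(N/K)+3\ln L-o(1)$, then tropical DD is reliable.
\end{lemma}

\begin{proof}
By Markov's inequality there are whp at most $KL^{-5/2}$ intruders. Given such a set, all private tests of $i$ contain an intruder with probability at most $z^{W_i}$, where $z=O(L^{-5/2})$. By Lemma \ref{lem:W}(a),
\[
\ep\sum_{i:\,W_i\ge1}z^{W_i}\le O(L)\sum_{w\ge1}(C\Delta z)^w=o(1).
\]
So, outside an event of probability $o(1)$, if no defective is hidden then each defective $i$ has a private test without intruders. Item $i$ is the only member of $\PD(U_i)$ in that test, and DD finds it.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose $(m+2)\alpha>1$, the design is even, and $\max_r\theta_r$ is small enough in terms of $\alpha$. Then the two-pass decoder is reliable.
\end{lemma}

\begin{proof}
A block has at least $K$ tests, of which at most $K_r$ have outcome $r$. So the first pass accepts a given non-defective with probability at most
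\[
2^\Delta\sum_r\theta_r^{w_0}\le2^\Delta(\max_r\theta_r)^{w_0-1}=o(1/N).
\]
Suppose it accepts none, and no defective is hidden. It accepts every defective that is not faint, so every unexplained test contains a faint defective. The expected number of intruders lying in $m+1$ tests that contain faint defectives is at most $N\cdot O(L/K)\cdot O(\Delta K^{\gamma-1})^{m+1}$, which is $o(1)$ by \eqref{eq:gamma}. So whp the second pass accepts no non-defective. It accepts each remaining defective, because all of its private tests are unexplained.
\end{proof}

\begin{lemma}\label{lem:SSS}
Suppose $(m+2)\alpha>1$. There is $D=D(\alpha)$ such that tropical SSS is reliable if $I_r\ge\ln(N/K)+D$ for all $r$.
\end{lemma}

\begin{proof}
For $A\subseteq\KK_r$, let $\mathcal E(A)$ be the set of tests of outcome $r$ that miss $\KK_r\setminus A$. It includes all private tests of items of $A$. Suppose no defective is hidden and SSS fails. Then there are a level $r$, a set $A\subseteq\KK_r$ of size $\ell\ge1$, and a set $B\subseteq\PD(r)$ of at most $\ell$ non-defectives that meets every test of $\mathcal E(A)$. We bound the expected number of such pairs $(A,B)$, given the choices of the defectives. Note that $\ell$ uniform choices among $q$ tests cover $k$ specified tests with probability at most $(\ell/q)^k$.

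\emph{Case 1: $\ell\le2K^\gamma$.} A given set of at most $\ell$ intruders meets all of $\mathcal E(A)$ with probability at most $\prod_{i\in A}z^{W_i}$, where $z=O(K^{\gamma-1})$. Put $Z=\sum_{i:\,W_i>m}z^{W_i}$. The expected number of pairs is at most $\sum_{\ell\ge1}O(NLZ/K)^\ell$. Lemma \ref{lem:W}(a) gives $\ep Z\le K^{-(1-\gamma)(m+1)+o(1)}$, so $NLZ/K\to0$ in probability by \eqref{eq:gamma}.

\emph{Case 2: $2K^\gamma<\ell\le\delta K$.} At least half of $A$ is not faint, so $|\mathcal E(A)|\ge\ell w_0/2$. The expected number of pairs is at most $\sum_\ell\big(K(N+1)(2\bar\nu\delta)^{w_0/2}\big)^\ell$. This is $o(1)$ for a small $\delta=\delta(\alpha)>0$, which we now fix.

\emph{Case 3: $\ell>\delta K$.} Put $j=K_r-\ell$. In block $b$, let $E_b$ count the tests of $\mathcal E(A)$ and let $F_b$ count the tests of outcome above $r$. Among these $E_b+F_b$ tests, $B$ must meet exactly the former. By symmetry within each block, the probability that it does so in all blocks is at most
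\begin{equation}\label{eq:sym}
\prod_b\binom{E_b+F_b}{E_b}^{-1}\le\exp\Big(-\sum_b\Phi(E_b,F_b)+O(L^2)\Big),
\end{equation}
where $\Phi(x,y)=(x+y)\,h(x/(x+y))$.

Put $\bar F_b=Q_b\ee^{-\nu_b\Theta_r}$ and $\bar E_b=\bar F_b(\ee^{\nu_b\ell/K}-1)$. Both have order $K$. The number $X_b=E_b+F_b$ counts the tests that miss $\KK_r\setminus A$ and all levels below $r$. Condition on the choices at levels below $r$. Then $\sum_b|X_b-\ep X_b|$ has mean at most $\Delta\sqrt j$, and it changes by at most $1$ when one of $j\Delta$ independent choices changes. So it exceeds its mean by more than $\sqrt{j\Delta K}$ with probability at most $\ee^{-2K}$. There are at most $2^K$ sets $A$. Using \eqref{eq:counts}, whp all of them satisfy
\[
\sum_b\big(|E_b-\bar E_b|+|F_b-\bar F_b|\big)=O(\sqrt{jKL})+o(K).
\]
As $\Phi$ is increasing and homogeneous, $\Phi(E_b,F_b)\ge\Phi(\bar E_b,\bar F_b)\min\{E_b/\bar E_b,\,F_b/\bar F_b\}$. As $\chi'<0$,
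\[
\sum_b\Phi(\bar E_b,\bar F_b)=\ell\sum_b\ee^{-\nu_b\Theta_r}\chi(\nu_b\ell/K)\ge\ell I_r+\Omega(jL).
\]
Therefore
\[
\sum_b\Phi(E_b,F_b)\ge\ell I_r+\Omega(jL)-O(\sqrt{jKL})-o(K)\ge\ell I_r-O(K).
\]
For each $\ell$ there are at most $2^K(\ee N/\ell)^\ell=\exp(\ell\ln(N/K)+O(K))$ candidate pairs. By \eqref{eq:sym}, the expected number of pairs is at most $\exp(-\delta DK+O(K))$. The implied constant depends only on $\alpha$, so a large $D$ makes this $o(1)$.
\end{proof}

\subsection{Completing the proof}\label{sec:complete}

\begin{proof}[Proof of Theorem \ref{thm:ach}(a)]
Lemma \ref{lem:repair} with $x=0$ gives a feasible list of moderate densities of length $T_m^\star+O(K)$. Sort it, cut it into consecutive groups with sums in $[K,K+\bar\nu)$, and drop the $O(K)$ leftover entries. Turn a group of $Q_b$ entries into a block of $Q_b$ tests. Then $\nu_b$ is within $O(1/K)$ of the mean of the group.

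Each group has $O(K)$ entries, and the ranges of the groups have total length at most $\bar\nu$. So the sum of a bounded Lipschitz function over the list changes by $O(K)$. Hence $a(s)$ for $s\ge1/2$, and $I_r$ for $\theta_r\ge\theta_*$, change by $O(1)$. Using Lemma \ref{lem:list} for the other levels, we obtain $\lambda=O(1)$ and $I_r\ge\ln(N/K)-O(1)$ for all $r$.

An extra block of $K$ tests raises every $a(s)$ and every $I_r$ by at least $1/3$. A bounded number of such blocks gives $\lambda\le\epsilon/2$ and $I_r\ge\ln(N/K)+D$. Now apply Lemmas \ref{lem:W}(b) and \ref{lem:SSS}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ach}(b) and \ref{thm:DD}]
Put $\tau=T\ln^22/K$. The even design has $\nu_b=\ln2+O(1/L)$. Since $\varphi'(\ln2)=0$, we get $a(s)=\tau/s+o(1)$ on $[1-\omega,1]$. By Lemma \ref{lem:list}(b), $\Lambda$ is asymptotic to the left side of \eqref{eq:Keff}.

In Theorem \ref{thm:ach}(b) we have $\beta\sim\log_2K$, so $\lambda\to\ee^{-c}$. Also $I_r\sim L\,\eta_r(\ln2)/\ln^22$ uniformly in $r$, by Lemma \ref{lem:fun}(b). Thus \eqref{eq:cond} gives $I_r\ge\ln(N/K)+D$, and Lemmas \ref{lem:W}(b), \ref{lem:two} and \ref{lem:SSS} finish the proof.

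For Theorem \ref{thm:DD}, take $m=0$. The left side of \eqref{eq:Keff} decreases in $\tau$, so $\lambda\le\ee^{-c}+o(1)$. Apply Lemmas \ref{lem:W}(b) and \ref{lem:DD}.
\end{proof}

\section{Converse results}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Suppose $(m+1)\alpha<1$.
\begin{enumerate}
\item[(a)] For each $\epsilon\in(0,1)$, we have $\Topt(\epsilon)\ge T_m^\star-O(K)$.
\item[(b)] With $T_m^\circ(c)+o(K)$ tests, every design and decoder have $\Psuc\le\exp(-\ee^{-c})+o(1)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:ach} and \ref{thm:conv} together prove Theorems \ref{thm:main} and \ref{thm:window}. When $1/\alpha$ is an integer, we apply the converse with $m-1$. Appending entries equal to $1$ shows that $T_m^\star\le T_{m-1}^\star+O(K\ln L)$.

By averaging, we may take the design and decoder to be deterministic. We may also assume that $T\le4KL/\alpha$. Let $P_0$ be the probability that no defective is hidden.

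\subsection{Counting bounds}

\begin{lemma}\label{lem:count}
$\Psuc\le P_0+K(T+1)^m/(N-K+1)=P_0+o(1)$.
\end{lemma}

\begin{proof}
Take a correctly decoded vector with a hidden defective $i$. Record the private tests of $i$, and the vector obtained by making $i$ non-defective. The record determines the level of $i$, and hence all the original outcomes. It therefore determines the original vector. There are at most $(T+1)^m$ possible sets of private tests. The number of possible altered vectors is $\sum_rK_r/(N-K+1)$ times the number of vectors with the given profile.
\end{proof}

We next attach a list to the design. Call a test \emph{oversized} if it has more than $L^2N/K$ items. Call an item \emph{heavy} if it lies in more than $L^5$ tests that are not oversized, and \emph{light} otherwise. By double counting there are $O(N/L^2)$ heavy items. Let $\nu_t=0$ if $t$ is oversized. Otherwise let $\nu_tN/K$ be the number of light items in $t$.

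\begin{lemma}\label{lem:info}
If $\Psuc$ is bounded away from $0$, then $I_r\ge\ln(N/K)-o(1)$ for all $r$ with $\theta_r\ge\theta_*$.
\end{lemma}

\begin{proof}
Reveal the levels of the heavy items and all sets $\KK_{r'}$ with $r'\le d$, $r'\ne r$. The set of light items of level $r$ is then uniform over its possible values. Whp it has at least $K_r-KL^{-3/2}$ elements, in which case it has at least $\exp(K_r\ln(N/K)-o(K))$ possible values.

Call a test \emph{open} if $\nu_t>0$ and it has no light item of level below $r$. For an open test, let $Z_t$ indicate whether it has a light item of level $r$. Whp every oversized test meets $\KK_r$. On this event, the revealed data and $(Z_t)$ determine all outcomes. Put
\[
X=\sum_{t\text{ open}}\big(Z_t\,g(\theta_r\nu_t)+(1-Z_t)\,\theta_r\nu_t\big).
\]
Given the revealed data, $\ee^{-X}$ sums to $1$ over all binary vectors $(Z_t)$. So at most $\ee^x$ of them have $X\le x$, and
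\begin{equation}\label{eq:kraft}
\Psuc\le\pr(X>x)+\exp\big(x-K_r\ln(N/K)+o(K)\big)+o(1).
\end{equation}

Each term of $X$ is $O(L^2)$. For $k\le K$, the light items of $t$ avoid a uniform $k$-set with probability $\ee^{-\nu_tk/K}+O(L^2K/N+L^4/K)$. Hence $\ep X=\theta_r\sum_t\eta_r(\nu_t)+o(K)=K_rI_r+o(K)$. Exchanging the levels of two items changes $X$ by $O(L^7)$. Exposing the defectives one at a time, Azuma's inequality gives $X\le\ep X+K^{2/3}$ whp. Take $x=\ep X+K^{2/3}$ in \eqref{eq:kraft}.
\end{proof}

\subsection{Hidden defectives in an arbitrary design}

\begin{proposition}\label{prop:hidden}
Suppose $P_0$ is bounded away from $0$.
\begin{enumerate}
\item[(a)] We have $a(1)\ge L-O(\ln L)$.
\item[(b)] Suppose also that $a(1)\le L+O(\ln L)$, and that all but $O(K\ln L)$ of the $\nu_t$ lie in a fixed interval $[\nu_-,\nu_+]\subset(0,\infty)$. Then
\[
P_0\le\exp\Big(-\frac{(\rho L)^m}{m!}\Lambda\Big)+o(1),\qquad\text{where }\rho=\min_{\nu_-\le\nu\le\nu_+}\frac1{(\ee^\nu-1)g(\nu)} .
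\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a smaller population.} Put $M=\lceil L^6\rceil$ and $n=KM$. Generate $\boldsymbol U$ by sampling $n$ items uniformly and placing the defectives uniformly among them. By Chernoff's bound, whp the sample contains $O(n/L^2)$ heavy items, at least $ML^2/2$ items of each oversized test, and $M\nu_t+O(L^{9/2})$ light items of each other test $t$. Fix such a sample for which the conditional probability of having no hidden defective is at least $P_0-o(1)$.

Set the oversized tests aside, and restrict the others to the sampled light items. Put
\[
\nu_t'=\max\{|t|-1,0\}/M=\nu_t+O(L^{-3/2}).
\]
Let $\II_0$ be the set of sampled light items that are not alone in any test, so that $n-|\II_0|=O(n/L^2)$. For $i\in\II_0$ let $a_i(s)=\sum_{t\ni i}g(s\nu_t')$. Uniformly for $s\in[1/2,1]$,
\begin{equation}\label{eq:budget}
\sum_{i\in\II_0}a_i(s)\le\sum_{t:\,|t|\ge2}|t|\,g(s\nu_t')=n\big(a(s)+o(1)\big).
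\end{equation}
Here we used that $|t|=M\nu_t'+1$, that $g(s\nu_t')=O(\ln L)$, and that $\varphi$ has modulus of continuity $O(x\ln(1/x))$.

\emph{Step 2: clocks.} Give the sampled items independent exponential clocks of mean $M$. Assign level $1$ to the first $K_1$ that ring, level $2$ to the next $K_2$, and so on. A set $S$ is \emph{hit} at time $s$ if one of its clocks has rung by then, which has probability $1-\ee^{-s|S|/M}$. Put
\[
\sigma=L^{-2},\qquad s_0=1-4\sigma,\qquad s(u)=\min\{\Theta(u)-\sigma,\,s_0\},
\]
and let $\mathcal U=\{u\in(0,1-2\sigma]:\Theta(u)\ge1-\omega\}$. For $i\in\II_0$, let $B_i$ be the following event: the clock of $i$ rings at time $u+\sigma$ for some $u\in\mathcal U$, and all but at most $m$ of the sets $t\setminus\{i\}$, $t\ni i$, are hit at time $s(u)$.

Whp, for every $s\le1$, the number of clocks that have rung by time $s$ is within $\sigma K$ of $sK$. Whp each oversized test also has two items that ring by time $1/2$. On these events, $B_i$ implies that $i$ is hidden in the original design. Indeed, $i$ has rank between $uK$ and $K$, and an item that rings by time $s(u)$ has rank at most $\Theta(u)K$, hence level at most $U_i$. So for any $\GG\subseteq\II_0$,
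\begin{equation}\label{eq:noB}
P_0\le\pr(\text{no $B_i$ with $i\in\GG$ occurs})+o(1).
\end{equation}
The event $B_i$ depends only on the clocks of $i$ and of the $O(L^{13})$ items sharing a test with it. Call $i$ and $j$ \emph{neighbours} if these sets of clocks meet. Each item has $O(L^{26})$ neighbours.

\emph{Step 3: proof of (a).} Let $\pi_i$ be the probability that all sets $t\setminus\{i\}$, $t\ni i$, are hit at time $s_0$. Considering $u\in[1-3\sigma,1-2\sigma]$ shows that $\pr(B_i)\ge\sigma\pi_i/(2M)$. Let $\II=\{i\in\II_0:\pi_i\le L^{31}/K\}$.

If $|\II_0\setminus\II|\ge n/L^2$, we can choose $\Omega(n/L^{28})$ of these items with no two neighbours. Their events $B_i$ are independent, with probabilities summing to $\Omega(L)$. Then \eqref{eq:noB} gives $P_0\to0$, a contradiction. So $n-|\II|=O(n/L^2)$.

Harris's inequality \cite{Harris} says that increasing events in a product space are positively correlated. It gives $\pi_i\ge\ee^{-a_i(s_0)}$. Thus for $i\in\II$,
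\begin{equation}\label{eq:excess}
\xi_i:=a_i(s_0)-(L-31\ln L)\ \ge\ a_i(s_0)+\ln\pi_i\ \ge\ 0 .
\end{equation}
Now \eqref{eq:budget} and Lemma \ref{lem:list}(a) prove (a).

\emph{Step 4: structure of the design.} Assume the hypotheses of (b). Constants may now depend on $\nu_\pm$. Call a test \emph{ordinary} if $\nu_t\in[\nu_-,\nu_+]$. Give test $t$ the weight $w_t=g(s_0\nu_t')$, and write $w(J)=\sum_{t\in J}w_t$. Ordinary tests have weights bounded away from $0$ and $\infty$.

By \eqref{eq:budget}, $\sum_{i\in\II}\xi_i=O(n\ln L)$. Each test contributes $O(M)$ to \eqref{eq:budget}, so the tests that are not ordinary contribute $O(n\ln L)$. Call $i\in\II$ \emph{regular} if $\xi_i\le L^{1/4}$ and its non-ordinary tests have total weight at most $L^{1/4}$. By Markov's inequality, all but $O(nL^{-1/4}\ln L)$ sampled items are regular. By \eqref{eq:excess}, Harris's inequality is nearly tight for a regular item. In Appendix \ref{app:conv} we deduce that most of its tests are almost disjoint.

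\begin{lemma}\label{lem:core}
Each regular item $i$ has a set $R_i$ of ordinary tests containing it, of weight $L+O(L^{3/4})$, with the following property. For $k\ne i$ let $J_k=\{t\in R_i:k\in t\}$, and let $\Gamma_i=\{k\neq i:|J_k|\ge2\}$. Then $\ee^{w(J_k)}=O(M)$, so $|J_k|=O(\ln L)$, and
\begin{equation}\label{eq:core}
\frac1M\sum_{k\in t\cap\Gamma_i}\ee^{w(J_k)}=O(L^{-1/2})\qquad\text{for all }t\in R_i .
\end{equation}
\end{lemma}

Put $R_k=\emptyset$ if $k$ is not regular. Then $\sum_kw(R_k)\ge n(L-O(L^{3/4}\ln L))$. Comparing with the middle sum in \eqref{eq:budget}, only $O(nL^{3/4}\ln L)$ pairs $(k,t)$ have $t$ ordinary, $k\in t$ and $t\notin R_k$.

Call an ordinary test \emph{sound} if it is in at most $\nu_-M/8$ such pairs. The unsound ordinary tests have total size $O(nL^{3/4}\ln L)$. Let $\GG$ be the set of regular items $i$ with at most $L^{7/8}$ unsound tests in $R_i$. Then $n-|\GG|=O(nL^{-1/8}\ln L)$. Moreover,
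\begin{equation}\label{eq:sound}
|t\cap t'|\le\nu_-M/4\qquad\text{for distinct sound tests }t,t'.
\end{equation}
Otherwise some $k\in t\cap t'$ would have $t,t'\in R_k$, and \eqref{eq:core} would give $|t\cap t'|=o(M)$.

\emph{Step 5: Poisson approximation.} The next two lemmas are also proved in Appendix \ref{app:conv}. Their estimates are uniform.

\begin{lemma}\label{lem:one}
Let $i$ be regular and $s\in[1-2\omega,s_0]$. With probability at least $(1-o(1))\,\ee^{-a_i(s)}(\rho L)^m/m!$, exactly $m$ of the sets $t\setminus\{i\}$, $t\ni i$, are not hit at time $s$.
\end{lemma}

\begin{lemma}\label{lem:pair}
For distinct $i,j\in\GG$, we have $\pr(B_i)\le K^{-1+o(1)}$ and $\pr(B_i\cap B_j)\le K^{-1-\Omega(1)}$.
\end{lemma}

For $s\in[1-2\omega,s_0]$ we have $a(s)=L+O((\ln L)^2)$, and $a_i(s)\ge L-31\ln L$ on $\II$. Removing the items of $\II\setminus\GG$ from \eqref{eq:budget} therefore leaves
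\[
\sum_{i\in\GG}a_i(s)\le|\GG|\,a(s)+O\big(|\II\setminus\GG|(\ln L)^2\big)+o(n)=|\GG|\big(a(s)+o(1)\big).
\]
By Jensen's inequality, $\sum_{i\in\GG}\ee^{-a_i(s)}\ge(1-o(1))\,n\ee^{-a(s)}$. A clock has density $(1-o(1))/M$ on $[0,1]$, so Lemma \ref{lem:one} gives
\[
\sum_{i\in\GG}\pr(B_i)\ge(1-o(1))\frac{(\rho L)^m}{m!}\,K\int_{\mathcal U}\ee^{-a(s(u))}\,du=(1-o(1))\frac{(\rho L)^m}{m!}\Lambda .
\]
The last step uses Lemma \ref{lem:list}: we have $a(s(u))=a(\Theta(u))+o(1)$ on $\mathcal U$, and the complement of $\mathcal U$ contributes at most $2\sigma K\ee^{-a(1)}+K\ee^{-a(1-\omega)}=o(\Lambda)$ to $\Lambda$.

Each $B_i$ is independent of the family of events of its non-neighbours. In this situation, Theorem 1 of Arratia, Goldstein and Gordon \cite{AGG} states that
\[
\Big|\pr(\text{no $B_i$ occurs})-\exp\Big(-\sum_i\pr(B_i)\Big)\Big|\le\sum_{i\sim j}\pr(B_i)\pr(B_j)+\sum_{i\sim j,\ i\ne j}\pr(B_i\cap B_j),
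\]
where the indices lie in $\GG$ and $i\sim j$ means that they are equal or neighbours. There are $K^{1+o(1)}$ such pairs, so the right side is $o(1)$ by Lemma \ref{lem:pair}. With \eqref{eq:noB}, this proves (b).
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We pass to subsequences where necessary.

(a) Suppose $T\le T_m^\star$ and $\Psuc\ge1-\epsilon$. By Lemma \ref{lem:count}, $P_0\ge1-\epsilon-o(1)$. Proposition \ref{prop:hidden}(a) gives $\Lambda\le K\ee^{-a(1)}\le L^{O(1)}$. By Lemma \ref{lem:info}, we can therefore apply Lemma \ref{lem:repair} with $x=O(\ln L)$. It gives $T_m^\star\le T-T'/2+O(K\ln L)$, so only $T'=O(K\ln L)$ densities are not moderate.

If $a(1)\ge L+m\ln L$, then $L^m\Lambda\le1$. Otherwise Proposition \ref{prop:hidden}(b) applies with the interval $[1/\bar\nu,\bar\nu]$, and it bounds $L^m\Lambda$ by a constant depending only on $\alpha$ and $\epsilon$. Applying Lemma \ref{lem:repair} again, now with constant $x$, gives $T_m^\star\le T+O(K)$.

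(b) By Lemma \ref{lem:count} it suffices to bound $P_0$, which we may assume is bounded away from $0$. Put $\tau=T\ln^22/K=L+O(\ln L)$. Lemma \ref{lem:fun}(a) gives $a(s)\le\tau/s$, so $\Lambda\ge(1-o(1))\Keff\,\ee^{-\tau}$ by \eqref{eq:Keff}. Proposition \ref{prop:hidden}(a) gives
\[
\sum_t\big(\ln^22-\varphi(\nu_t)\big)=K(\tau-a(1))=O(K\ln L).
\]
Hence Proposition \ref{prop:hidden}(b) applies with any small fixed interval centred at $\ln2$. As the interval shrinks, $\rho\to1/\ln2$. Since $\Keff\,\ee^{-\tau}(\log_2K)^m/m!\to\ee^{-c}$, the result follows.
\end{proof}

\section{Discussion}

We have found the number of non-adaptive tropical tests to within a constant per defective, for every profile and every exponent $\alpha$ with $1/\alpha$ not an integer. Three questions remain open here. We have not identified the term of order $K$ when \eqref{eq:cond} fails. At integer values of $1/\alpha$ our bounds may differ by order $K\ln\ln K$. Finally, we have shown that an efficient decoder is optimal only when $\alpha>1/2$ or all levels are small. Spatial coupling, as in \cite{CO2}, is a natural approach to the other cases.

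\appendix

\section{Properties of density lists}\label{app:lists}

\begin{proof}[Proof of Lemma \ref{lem:fun}]
(a) The sign of $\varphi''(x)$ is that of $x-2(1-\ee^{-x})$, which changes once, from negative to positive, at a point beyond $1$. Also $\varphi'(\ln2)=0$, and $\varphi$ and $\varphi'$ vanish at infinity.

(b) Put $\Psi(x)=x\chi(x)=x+(\ee^x-1)g(x)$. Then $\Psi(0)=0$ and $\Psi'=\ee^xg\ge1$. Further, $\Psi''=\ee^x\big(g-1/(\ee^x-1)\big)<0$, which gives $\chi'<0$. The other claims follow directly.

(c) By (b), $\eta_d(x)=x\ee^{-x}\chi(x\theta_d)$ decreases for $x\ge1$. With $y=x\theta_d$,
\[
\ee^x\eta_d''(x)=\theta_d\Psi''(y)-2\Psi'(y)+x\chi(y).
\]
This is negative for $x\le1$, because $\chi(y)\le1+\ee^yg(y)\le2\Psi'(y)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
We have $-a'(s)=K^{-1}\sum_t\nu_t^2/(\ee^{s\nu_t}-1)$, and the summands are bounded for $s\ge1/2$. Together with $\Lambda\ge K\int_{1-1/L}^1\ee^{-a(u)}\,du$, this proves (a).

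For (b), fix a compact interval in $(0,\infty)$ outside which $\varphi\le\alpha/16$. Entries outside it contribute at most $L/4$ to $a(1)$. As $\varphi<1/2$, at least $KL/2$ entries lie inside it. This gives $|a'(s)|=\Omega(L)$, and then $K\ee^{-a(1-\omega)}=O(L\Lambda)\,\ee^{-\Omega((\ln L)^2)}=o(\Lambda)$. On the interval, $\eta_r(x)\ge x\ee^{-x}g(x\theta_r)$, which tends to infinity uniformly as $\theta_r\to0$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
Consider the functions $\varphi(s\nu)/s$ for $s\in[1/2,1]$, and $\eta_r(\nu)$ for $\theta_r\ge\theta_*$. All exceed $1/3$ at $\nu=1$. They tend to $0$ uniformly as $\nu\to0$ or $\nu\to\infty$, so we can choose $\bar\nu$ such that they are at most $1/6$ outside $[1/\bar\nu,\bar\nu]$.

Replace the $T'$ entries that are not moderate by $\lceil T'/2\rceil+\lceil3K(x+1)\rceil$ entries equal to $1$. This raises $a(s)$ for $s\ge1/2$, and $I_r$ for $\theta_r\ge\theta_*$, by at least $x+1$. The new list is short and has $L^m\Lambda\le2/\ee$. Lemma \ref{lem:list} gives the remaining constraints.
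\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
For a short list with $a(1)\ge L/2$, Lemma \ref{lem:list} and a geometric series show that $\Lambda$ has order $K\ee^{-a(1)}/\min\{d,L\}$. So replacing the first constraint in \eqref{eq:feasible} by
\[
a(1)\ge\ln K-\ln\min\{d,L\}+m\ln L
\]
changes the least length by $O(K)$, as is seen by appending entries equal to $1$. For equal levels $\eta_r\ge\eta_d$, so only $I_d$ matters. Replace each $\nu_t$ by $\min\{\nu_t,1\}$, and then replace all entries by their mean. By Lemma \ref{lem:fun}, neither step decreases $a(1)$ or $I_d$. A single density in $(0,1]$ is therefore optimal, and Theorem \ref{thm:main} gives \eqref{eq:headline}.
\end{proof}

\section{Lemmas for converse results}\label{app:conv}

Fix a regular item $i$ and write $S_t=t\setminus\{i\}$. Call an item \emph{active} if it has rung by time $s_0$. Items are independently active with probability $p=1-\ee^{-s_0/M}\sim1/M$. Unless a time is specified, `hit' refers to time $s_0$. So $S_t$ is hit with probability $y_t=\ee^{-w_t}$.

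\subsection{Stability in Harris's inequality}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Let $R^0$ be the set of ordinary tests containing $i$. It has weight $L+O(L^{1/4})$. For $J\subseteq R^0$, let $P(J)$ be the probability that $S_t$ is hit for every $t\in J$, and put $F(J)=\ln P(J)+w(J)$. By Harris's inequality, $F$ is non-negative and increasing, and $\pi_i\ge\exp(F(R^0)-a_i(s_0))$. So $F(R^0)\le L^{1/4}$ by \eqref{eq:excess}.

Put $\kappa=L^{-1/2}$, and let $R=R_i$ minimise $F(J)-\kappa|J|$ over $J\subseteq R^0$. Comparison with $R^0$ gives $|R^0\setminus R|\le L^{3/4}$, so $w(R)=L+O(L^{3/4})$. Comparison with $R\setminus J$, and the monotonicity of $F$, give
\begin{equation}\label{eq:hered}
\ee^{w(J)-\kappa|J|}P(R)\le P(R\setminus J)\le\ee^{w(J)}P(R)\qquad\text{for }J\subseteq R .
\end{equation}
Considering the case where $k$ is active shows that $P(R)\ge pP(R\setminus J_k)$. Hence $\ee^{w(J_k)-\kappa|J_k|}\le1/p$. It follows that $|J_k|=O(\ln L)$, that $\kappa|J_k|=o(1)$, and that $\ee^{w(J_k)}=O(M)$.

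Now fix $t\in R$. For $t\in J\subseteq R$, let $P^\circ(J)$ be the probability that $S_u\setminus S_t$ is hit for every $u\in R\setminus J$. Splitting on whether $S_t$ is hit,
\[
(1-y_t)P^\circ(J)=P(R\setminus J)-P\big((R\setminus J)\cup\{t\}\big).
\]
With \eqref{eq:hered}, this gives $P^\circ(J_k)=(1+o(1))\ee^{w(J_k)}P(R)$ for $k\in S_t$. For $J=\{t\}$ it gives
\begin{equation}\label{eq:gap}
P(R\setminus\{t\})-P^\circ(\{t\})=\frac{P(R)-y_tP(R\setminus\{t\})}{1-y_t}=O(\kappa)P(R).
\end{equation}

The left side of \eqref{eq:gap} is the probability that all $S_u$ with $u\in R\setminus\{t\}$ are hit, but not all are hit outside $S_t$. The part of this event in which $k$ is the only active item of $S_t$ has probability
\[
p(1-p)^{|S_t|-1}\big(P^\circ(J_k)-P^\circ(\{t\})\big).
\]
For $k\in S_t\cap\Gamma_i$ we have $w(J_k)\ge w_t+\Omega(1)$, while $P^\circ(\{t\})\le\ee^{w_t}P(R)$. So this probability is $\Omega(\ee^{w(J_k)}P(R)/M)$. These parts are disjoint for different $k$, and summing them gives \eqref{eq:core}.
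\end{proof}

\subsection{One hidden item}

\begin{proof}[Proof of Lemma \ref{lem:one}]
For tests $u\ni i$ put $x_u=s\nu_u'$. Take $J\subseteq R_i$ with $|J|=m$. Let $V=\bigcup_{t\in J}S_t$ and $z_u=s|S_u\cap V|/M=O(1)$. By Harris's inequality, the sets not hit at time $s$ are exactly those indexed by $J$ with probability at least
\[
\prod_{t\in J}\ee^{-x_t}\prod_{u\notin J}\big(1-\ee^{z_u-x_u}\big)\ge\ee^{-a_i(s)}(1-\delta_J)\prod_{t\in J}\frac1{\ee^{x_t}-1},\qquad\text{where }\delta_J=\sum_{u\notin J}\frac{\ee^{z_u}-1}{\ee^{x_u}-1}.
\]

We claim that the average of $\delta_J$ over $J$ is $o(1)$. By \eqref{eq:core}, the terms with $u\in R_i$ sum to
\[
O\Big(\frac1M\sum_{t\in J}\sum_{k\in t\cap\Gamma_i}|J_k|\Big)=o(1).
\]
For uniformly random $J$, an item $k$ lies in $V$ with probability at most $m|J_k|/|R_i|=O(\ln L/L)$. So the remaining terms have average
\[
O\Big(\frac{\ln L}L\Big)\sum_{u\notin R_i}\frac{x_u}{\ee^{x_u}-1}\le O\Big(\frac{\ln L}L\Big)\sum_{u\notin R_i}(1+x_u)\ee^{-x_u}.
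\]
The last sum has at most $L^5$ terms, so those with $x_u>6\ln L$ contribute $o(1)$. The others satisfy $\ee^{-x_u}\le2\ee^{-s_0\nu_u'}\le2w_u$. The tests of $i$ outside $R_i$ have total weight $O(L^{3/4})$, so the sum is $O(L^{3/4}\ln L)$. This proves the claim.

For $t\in R_i$, the numbers $1/(\ee^{x_t}-1)$ are bounded away from $0$ and $\infty$. Their sum is at least $(\rho-o(1))\,w(R_i)=(\rho-o(1))L$. Summing over $J$ proves the lemma.
\end{proof}

\subsection{Two hidden items}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
For $t\in R_i$, define the \emph{core} $C_t^i=S_t\setminus\Gamma_i$. The cores of $i$ are disjoint, and $|C_t^i|=(1-o(1))|t|$ by \eqref{eq:core}. Let $H_i$ be the sum of $w(J_k)$ over the active $k\in\Gamma_i$. Let $B_i'\supseteq B_i$ be the event that all but at most $m$ of the sets $S_t$, $t\in R_i$, are hit.

Condition on which items of $\Gamma_i$ are active. The tests of $R_i$ that contain none of them have weight at least $w(R_i)-H_i$. On $B_i'$, all but at most $m$ of their cores are hit. So the conditional probability of $B_i'$ is at most
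\[
L^{O(1)}\ee^{H_i-w(R_i)}=K^{-1+o(1)}\ee^{H_i}.
\]
With $\zeta=1/24$, Lemma \ref{lem:core} gives
\[
\ln\ep\,\ee^{(1+\zeta)H_i}\le p\sum_{k\in\Gamma_i}\ee^{(1+\zeta)w(J_k)}=O\big(M^\zeta|R_i|L^{-1/2}\big)=O(L^{3/4}).
\]
Therefore, for any fixed $\delta\in(0,1/4)$,
\begin{equation}\label{eq:tail}
\pr(B_i')\le K^{-1+o(1)},\qquad\pr(B_i',\ H_i>\delta L)\le K^{-1-\zeta\delta+o(1)} .
\end{equation}
The same holds for $j$.

Suppose now that $B_i'\cap B_j'$ occurs with $H_i,H_j\le\delta L$. Lemma \ref{lem:core} gives $|R_i\cap R_j|=O(\ln L)$, and both sets contain at most $L^{7/8}$ unsound tests. So there are disjoint sets of sound tests $A_i\subseteq R_i$ and $A_j\subseteq R_j$, each omitting weight at most $2\delta L$, all of whose cores are hit. There are $K^{O(\delta\ln(1/\delta))}$ choices of $(A_i,A_j)$. Fix one.

The cores $C_t^i$, $t\in A_i$, are all hit with probability at most $K^{-1+2\delta+o(1)}$. Condition on this. The first item to ring in each of these cores is uniform in it, and the other clocks are memoryless. So the active set is stochastically dominated by the union of an unconditioned active set and one independent uniform item from each core. For $u\in A_j$, this union misses $C_u^j$ with probability
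\[
(1-p)^{|C_u^j|}\prod_{t\in A_i}\Big(1-\frac{|C_t^i\cap C_u^j|}{|C_t^i|}\Big).
\]
The ratios are at most $1/2$ by \eqref{eq:sound}, and their sum is $O(1)$. So this probability is at least a constant $c_1>0$ that does not depend on $\delta$.

The union is formed by independent balls, each of which lands in at most one of the disjoint sets $C_u^j$. Occupancy numbers of independent balls are negatively associated \cite{DR}. In particular, the probability that all bins are occupied is at most the product of their occupation probabilities. Here that product is at most $(1-c_1)^{|A_j|}\le K^{-c_2}$, with $c_2>0$ independent of $\delta$. Hence
\[
\pr(B_i'\cap B_j',\ H_i,H_j\le\delta L)\le K^{-1-c_2+O(\delta\ln(1/\delta))+o(1)} .
\]
Choosing $\delta$ small and using \eqref{eq:tail} completes the proof.
\end{proof}

\end{document}
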